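# The exact efficiency of lagged instruments in generalized varying coefficient models

Claude

*Autonomous unpublished manuscript*

## Summary

In generalized varying coefficient models the response depends on a sliding window of a noisily measured predictor, and earlier measurements serve as instruments. We ask how much information is lost by taking instruments from the past only. The predictor and error processes are stationary and Gaussian, with spectral densities decaying with exponents $\alpha>1$ and $\gamma>1$. First the number of subjects and then the number of visits tends to infinity. The target is the smoothed coefficient of the $k$th difference of the predictor, where $\alpha-\gamma<2k+1<2\alpha$ and one intermediate value is excluded if $\alpha\ne\gamma$. We determine the limiting efficiency of the best linear instruments from the past relative to the Cramér–Rao bound, in closed form when $\alpha\neq\gamma$. It vanishes exactly when $\alpha$ is an even integer. For the ordinary varying coefficient model with Ornstein–Uhlenbeck errors it equals $1+\cos(\pi\alpha/2)$ for $1<\alpha\le2$ and $\alpha\cot^2(\pi/\alpha)$ for $2\le\alpha<3$. Instruments within a bounded number of visits of the window have efficiency zero. Instruments from both sides of the window can be fully efficient, provided that $\alpha$ is not an even integer or the window width is at most $\alpha$.

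*Some key words:* Asymptotic efficiency; Dense design; Instrumental variable; Measurement error; Wiener–Hopf factorization.

## 1. Introduction

When a biomarker is measured repeatedly and with error, its other measurements are natural instruments for its current value. Şentürk & Müller (2008), henceforth SM, used this idea in the generalized varying coefficient model

$$y_i(t_j)=\beta_0(t_j)+\sum_{r=1}^p\beta_r(t_j)\,x_i(t_{j-q-r+1})+\epsilon_i(t_j),\qquad i=1,\ldots,n. \tag{1}$$

Here $\epsilon_i$ is a serially correlated error process, and one observes only $x'_{ij}=x_i(t_j)+e_{xij}$ and $y'_{ij}=y_i(t_j)+e_{yij}$. The measurement errors are independent, with variances $\sigma_x^2$ and $\sigma_y^2$. At each visit SM instrument the $p$ measurements in the window by the $p$ measurements preceding them. They then smooth the raw estimates, following Fan & Zhang (2000).

SM argue for the shortest admissible jump between window and instruments. We ask about the direction of the jump. Suppose that the entire past may be used, combined in the best linear way. What fraction of the information in the data is then recovered?

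For densely spaced visits the answer is explicit. Suppose that the spectral density of the predictor decays like $|\omega|^{-\alpha}$, as for a Matérn process of smoothness $(\alpha-1)/2$. If $p=1$, the processes are stationary and Gaussian, and $\epsilon_i$ has exponential covariance, the fraction tends to

$$1+\cos(\pi\alpha/2)\quad(1<\alpha\le2),\qquad\qquad \alpha\cot^2(\pi/\alpha)\quad(2\le\alpha<3). \tag{2}$$

Thus the past is almost sufficient for very rough and for nearly differentiable predictors, while its efficiency is zero for an Ornstein–Uhlenbeck predictor. Formula (2) is a special case of Theorem 2, which allows general window widths and error exponents.

The use of lags and leads as instruments in panels with measurement error was developed by Griliches & Hausman (1986). Hayashi & Sims (1983) and Hansen (1985) characterized the best use of predetermined instruments for a fixed stationary series. Our limiting problem is of their type. For noisy high-frequency data, Koike (2017) obtained the Fisher information for a small lag between Brownian motions, which corresponds to $\alpha=2$. Exact comparisons of causal and noncausal filters are known for recovering a fractional signal (Chigansky, Kleptsyna & Marushkevych, 2018) and in a trading problem (Smerlak, 2026). I know of no earlier evaluation of the efficiency of lagged instruments under dense sampling.

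Two analytic ingredients have precedents. Products of cotangents occur in Kalyabin's (2004) sharp inequalities for derivatives of integer order on the half-line; see also Lunev & Oridoroga (2009). The spectral factor needed here is essentially the Wiener–Hopf factor of a symmetric stable process. Its quasi-periodicity, and the use of difference equations to find the associated Mellin transform, are in Kuznetsov (2011). We need a bilinear identity for this factor, valid for every real exponent above one, and prove it directly in Lemma A3.

The estimates and main results are given in §2, two special cases in §3 and a discussion in §4. Conditions and proofs are in the Appendix.

## 2. Efficiency of instrumental variable estimates under measurement errors

### 2.1 Estimates and benchmark

Relabelling the predictor times removes the lag, so we take $q=0$. Let $t_j=j/T$. The predictor is observed for $1\le j\le T$ and the response for $p\le j\le T$. We drop the subject index and write $x_j=x(t_j)$ and $\nabla x_j=x_j-x_{j-1}$. Model (1) becomes

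$$y'_j=\beta_0(t_j)+\sum_{l=0}^{p-1}\theta_l(t_j)\nabla^lx'_j+u_j,\qquad u_j=\epsilon(t_j)+e_{yj}-\sum_{r=1}^p\beta_r(t_j)e_{x,j-r+1},$$

where $\theta_l=(-1)^l\sum_{r\ge1}\binom{r-1}{l}\beta_r$. Here $\theta_0$ is the total effect of the window, $-\theta_1/\theta_0$ is its mean lag, and $\theta_{p-1}=\pm\beta_p$ is the effect of its oldest value.

Fix $k\in\{0,\ldots,p-1\}$ and a smooth weight function $w$, for example a kernel with fixed bandwidth. The target is $\tau=T^{-1}\sum_jw(t_j)\theta_k(t_j)$. Let $D'_j=(\nabla^lx'_j)_{0\le l<p}$. Let $Z_j$ consist of $p$ linear combinations of predictor measurements outside the window, with $\operatorname{cov}(Z_j,D'_j)$ nonsingular whenever $w(t_j)\neq0$. The two-step estimate is

$$\hat\theta(t_j)=\widehat{\operatorname{cov}}(Z_j,D'_j)^{-1}\,\widehat{\operatorname{cov}}(Z_j,y'_j),\qquad \hat\tau=T^{-1}\sum_jw(t_j)\hat\theta_k(t_j), \tag{3}$$

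with sample covariances taken over subjects. SM's choice is $Z_j=(x'_{j-p},\ldots,x'_{j-2p+1})^{\mathrm T}$.

An *array* $z=(z_j)$ is a family of linear combinations of the centred predictor measurements. Put $Q(z)=T^{-1}\sum_jz_ju_j$ and consider the constraints

$$\operatorname{cov}(z_j,\nabla^lx_j)=w(t_j)\,\delta_{kl}\qquad(p\le j\le T,\ 0\le l<p). \tag{4}$$

We define three infima of $\operatorname{var}Q(z)$ subject to (4), an infimum over the empty set being $\infty$:

- $V_{\rm past}$, where $z_j$ uses only visits before the window;
- $V_{\rm two}$, where $z_j$ uses visits before or after the window;
- $V_{\rm all}$, where $z_j$ is unrestricted.

**Proposition 1.** *Assume (C1) and (C2) of the Appendix, and fix $T$.*

*(a) As $n\to\infty$, $n^{1/2}(\hat\tau-\tau)$ is asymptotically normal with mean zero and variance $\operatorname{var}Q(z)$. Here $z_j$ is $w(t_j)$ times the component with index $k$ of $\operatorname{cov}(Z_j,D'_j)^{-1}(Z_j-EZ_j)$. This array satisfies (4).*

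*(b) $V_{\rm all}$ is the Cramér–Rao bound for $\tau$ from one subject in the following Gaussian model. The variance $\sigma_x^2$ is known, while the $\beta_r(t_j)$, the means, and the covariance matrices of $(x_j)$ and $(\epsilon(t_j)+e_{yj})$ are unrestricted.*

The efficiency of the past is therefore $V_{\rm all}/V_{\rm past}$.

### 2.2 Asymptotic properties

We now let $T\to\infty$. By (C2), the spectral densities of $x$ and $\epsilon$ behave at infinity like $c_x|\omega|^{-\alpha}$ and $c_\epsilon|\omega|^{-\gamma}$. Write $a_0=\min(\alpha,\gamma)$. We assume that

$$A<2k+1<A' \tag{5}$$

for one row of the following table, and that row defines $a$, $A$ and $A'$.

| Case | $a$ | $A$ | $A'$ |
|---|---|---|---|
| $\alpha\ne\gamma$, lower band | $\max(\alpha,\gamma)$ | $\alpha-\gamma$ | $2\alpha-a_0$ |
| $\alpha\ne\gamma$, upper band | $a_0$ | $2\alpha-a_0$ | $2\alpha$ |
| $\alpha=\gamma$ | $\alpha$ | $0$ | $2\alpha$ |

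In the first two rows $A'=A+a$. Put

$$I=\{l:0\le l<p,\ A<2l+1<A'\},\qquad L=T^{1-1/a},\qquad r_T=T^{\,2k-1+(2\alpha-a_0-2k-1)/a}.$$

A process with exponent $a$ sinks below white noise at wavelengths of about $L$ visits.

Let $v(t)=\sigma_y^2+\sigma_x^2\theta_0^2(t)$. Set $\rho(t)=\sigma_x^2\theta_0^2(t)/v(t)$, except in the lower band, where $\rho(t)=0$. Suppressing $t$, define $X=\rho\sigma_x^2v$ and

$$W(\omega)=\{c_x|\omega|^{-\alpha}1(\alpha\le a)+\sigma_x^21(\alpha\ge a)\}\{c_\epsilon|\omega|^{-\gamma}1(\gamma\le a)+v\,1(\gamma\ge a)\}.$$

The spectral factor of $W$ is

$$\phi(s)=\exp\Big\{\frac1\pi\int_0^\infty\frac{s\log W(\omega)}{s^2+\omega^2}\,d\omega\Big\},\qquad \operatorname{Re}s>0.$$

Define matrices $F=F(t)$ and $G=G(t)$, indexed by $I$, as follows. If $l-l'$ is odd then $F_{ll'}=0$, and otherwise

$$F_{ll'}=(-1)^{(l-l')/2}\,\frac{c_x^2}{\pi}\int_0^\infty\frac{\omega^{l+l'-2\alpha}}{W(\omega)+(-1)^lX}\,d\omega .$$

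For all $l,l'\in I$,

$$G_{ll'}=\frac{c_x^2\sin^2(\pi\alpha/2)}{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{(-r)^l(-s)^{l'}(rs)^{-\alpha}}{\phi(r)\phi(s)(r+s)}\,dr\,ds .$$

We call $\alpha$ *even* if it is an even integer.

**Theorem 1.** *Assume (C1)–(C3) and (5). As $T\to\infty$, the following hold.*

*(a) $V_{\rm all}/r_T\to\int_0^1w^2(t)\{F(t)^{-1}\}_{kk}\,dt$.*

*(b) If $\alpha$ is not even, $V_{\rm past}/r_T\to\int_0^1w^2(t)\{G(t)^{-1}\}_{kk}\,dt$. If $\alpha$ is even, $V_{\rm past}/r_T\to\infty$.*

*(c) If $\alpha$ is not even or $p\le\alpha$, then $V_{\rm two}/V_{\rm all}\to1$.*

*(d) If $z$ satisfies (4) and every $z_j$ uses only visits within $\ell_T=o(L)$ of $j$, then $\operatorname{var}Q(z)/V_{\rm all}\to\infty$.*

*The finite limit in (b), and the limit in (c), are approached arbitrarily closely by estimates of the form (3).*

Part (d) applies to SM's estimate and to its versions with any fixed jump. The instruments constructed in the proof are smooth weighted sums over visits at distances of order $L$ from the window. Imposing a jump of $o(L)$ visits therefore changes none of the limits.

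### 2.3 The efficiency in closed form

Define $\operatorname{eff}_k(t)=\{F(t)^{-1}\}_{kk}/\{G(t)^{-1}\}_{kk}$ if $\alpha$ is not even, and $\operatorname{eff}_k(t)=0$ if it is. By Theorem 1, $V_{\rm all}/V_{\rm past}$ converges to a weighted average of $\operatorname{eff}_k$ over the support of $w$. Let

$$m(\zeta)=\exp\int_0^\infty\frac{\cosh(\zeta s)-\cosh(as/4)}{2s\sinh(s/2)\cosh(as/4)}\,ds,\qquad \zeta_l=\frac{2l+1-A}{2}-\frac a4 .$$

If $\alpha\ne\gamma$ and $l\in I$, then $|\zeta_l|<a/4$ and $0<m(\zeta_l)<1$.

**Theorem 2.** *Assume (C1)–(C3) and (5). If $\alpha\ne\gamma$, then*

$$\operatorname{eff}_k(t)=\sin^2\!\Big(\frac{\pi\alpha}2\Big)\,m(\zeta_k)^2\,\{1+(-1)^k\rho(t)\}^{(2k+1-A)/a}\prod_{\substack{l\in I\\ l-k\ \mathrm{odd}}}\frac{\sin^2\{\pi(k-l)/a\}}{\sin^2\{\pi(k+l+1-A)/a\}}. \tag{6}$$

*Whether or not $\alpha=\gamma$, we have $\operatorname{eff}_k\le\sin^2(\pi\alpha/2)$ for odd $k$, and $\operatorname{eff}_k\le(1+\rho)\sin^2(\pi\alpha/2)$ for even $k$.*

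In the lower band (6) depends only on $\alpha,\gamma,p$ and $k$, so it is itself the limit of $V_{\rm all}/V_{\rm past}$. The product in (6) is the cost of the other coefficients in the window. Coefficients of opposite parity are orthogonal when all visits are used, but not when only the past is used.

## 3. Two special cases

**Corollary 1.** *Assume (C1)–(C3).*

*(a) If $p=1$, $\gamma=2$ and $1<\alpha<3$, then $V_{\rm all}/V_{\rm past}$ converges to (2).*

*(b) If $\gamma>\alpha$ and $\alpha<2k+1<2\alpha$, then in (6)*

$$\sin^2(\pi\alpha/2)\,m(\zeta_k)^2=\alpha\prod_{j=1}^k\cot^2(j\pi/\alpha).$$

*In particular, if $\gamma>\alpha$, $p=2$ and $3/2<\alpha<3$, the efficiency for the lagged effect $\beta_2=-\theta_1$ is $\{1-\rho(t)\}^{3/\alpha-1}\,\alpha\cot^2(\pi/\alpha)$.*

The following table evaluates these formulae. Dashes mark values outside (5).

| $\alpha$ | 1.25 | 1.5 | 1.75 | 2 | 2.25 | 2.5 | 2.75 |
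|---|---|---|---|---|---|---|---|
| (a), $\beta_1$ | 0.62 | 0.29 | 0.08 | 0 | 0.07 | 0.26 | 0.57 |
| (b), $\beta_2$, $\rho=0$ | – | – | 0.09 | 0 | 0.07 | 0.26 | 0.57 |
| (b), $\beta_2$, $\rho=1/2$ | – | – | 0.06 | 0 | 0.06 | 0.23 | 0.54 |

The loss is severe over a wide range around $\alpha=2$. At $\alpha=2.25$ in case (a), the best past instruments need about fourteen times as many subjects as an efficient estimate. For every numerical entry, the best two-sided instruments have efficiency one.

## 4. Discussion

Under the conditions of Theorem 1(c), omitting the window from the instruments costs nothing asymptotically. Neither does ignorance of $\sigma_x^2$, since (3) does not use it. The loss in (6) comes entirely from omitting the future. Future measurements are available when a completed study is analysed, even if the fitted model is meant for prediction. Their validity as instruments requires that response errors do not feed back into the predictor, which is part of (C1).

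The limit in $n$ is taken before the limit in $T$, and the design is complete and equidistant. We have not treated $2k+1\le\alpha-\gamma$, $2k+1\ge2\alpha$, or the boundary between the two bands. Nor have we treated infinitely smooth predictors, such as the one in SM's simulations. For $\alpha=\gamma$ not even, the efficiency is given by the integrals in §2.2, and we have no closed form.

## Appendix

*Technical conditions.*

(C1) Subjects are independent and identically distributed. The processes $x$ and $\epsilon$ and all measurement errors are independent and Gaussian, with $\sigma_x^2,\sigma_y^2>0$. All but $x$ have mean zero.

(C2) We have $\operatorname{cov}\{x(s),x(s+t)\}=(2\pi)^{-1}\int e^{i\omega t}f_x(\omega)\,d\omega$, where $f_x(\omega)\asymp(1+|\omega|)^{-\alpha}$ and $|\omega|^\alpha f_x(\omega)\to c_x$ as $|\omega|\to\infty$. The same holds for $\epsilon$ with $f_\epsilon$, $\gamma$ and $c_\epsilon$. Both exponents exceed one.

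(C3) The width $p$ and the functions $\beta_r$ and $w$ do not depend on $T$. The $\beta_r$ are continuous on $[0,1]$, and $w\in C_c^\infty(0,1)$ is not identically zero.

Throughout, variables are centred, $C$ and $c$ are positive constants, and $\langle h\rangle=(2\pi)^{-1}\int h(\omega)\,d\omega$. The covariance matrices of $(x_j)$ and $(\epsilon(t_j)+e_{yj})$ are $\Sigma_x$ and $\Sigma$.

*Proof of Proposition 1.* We have $\hat\theta(t_j)-\theta(t_j)=\widehat{\operatorname{cov}}(Z_j,D'_j)^{-1}\widehat{\operatorname{cov}}(Z_j,u_j)$. The vector $Z_j$ is uncorrelated with $u_j$ and with the measurement errors in the window. The central limit theorem and Slutsky's lemma give (a).

For (b), the scores of the covariance parameters are centred quadratic forms, orthogonal to the scores of the means. The bound is therefore the least variance of a quadratic form whose expectation has the same derivative as $\tau$ in every direction.

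Write $u=y'-Bx'$, with the coefficient matrix $B$ held at its true value. Every quadratic form equals $u^{\mathrm T}M_1u+u^{\mathrm T}M_2x'+x'^{\mathrm T}M_3x'$, with $M_1$ and $M_3$ symmetric. In the direction $(\dot B,\dot\Sigma_x,\dot\Sigma)$ its expectation has derivative

$$\operatorname{tr}(M_1\dot\Sigma)+\operatorname{tr}(M_2^{\mathrm T}\dot B\Sigma_x)+\operatorname{tr}(M_3\dot\Sigma_x).$$

This equals $\dot\tau$ in all directions if and only if $M_1=M_3=0$ and $z=TM_2x'$ satisfies (4). ∎

*The limiting problem.* Fix $t$. Then $W\asymp|\omega|^{A-2\alpha}$ near zero and $W\asymp|\omega|^{A'-2\alpha}$ near infinity. Hence, for some $\delta\in(0,1)$,

$$s^{2l-2\alpha}/W(s)\le C\min(s^{-1+\delta},s^{-1-\delta})\qquad(s>0,\ l\in I). \tag{A.1}$$

The function $\log|\phi|^2$ is the Poisson integral of $\log W$, so $|\phi(i\omega)|^2=W(\omega)$. Comparison with $|s|^{A-2\alpha}|1+s|^{A'-A}$ gives $|\phi(s)|^2\asymp W(|s|)$ throughout the right half-plane.

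Let $\mathcal H$ be the real Hilbert space of functions with $g(-\omega)=\overline{g(\omega)}$ and $\|g\|^2=\langle|g|^2W\rangle<\infty$. Put

$$\mathcal E(g,b)=\langle\bar gbW+Xgb\rangle,\qquad d_l=c_x(i\omega)^l|\omega|^{-\alpha},\qquad\Lambda_l(g)=\langle\bar gd_l\rangle .$$

Since $0\le X\le\rho W$ and $\rho<1$, $\mathcal E$ is an equivalent inner product on $\mathcal H$. By (A.1), $\Lambda_l$ is bounded for $l\in I$.

Fix an integer $N>\alpha+\gamma$. Let $\mathcal T_{\rm all}$ consist of the functions

$$b(\omega)=(i\omega)^N\int\psi(s)e^{-i\omega s}\,ds,\qquad \psi\in C_c^\infty(\mathbb R)\text{ real}.$$

For $\mathcal T_{\rm two}$ we require that $\psi$ agree near zero with a polynomial of degree less than $N$. For $\mathcal T_{\rm past}$ we require that $\psi$ be supported in $(0,\infty)$.

**Lemma A1.** *(a) $\mathcal T_{\rm two}$ is dense in $\mathcal H$. If $g\in\mathcal H$ and $\langle gb\rangle=0$ for all $b\in\mathcal T_{\rm two}$, then $g=0$.*

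*(b) The closure $\mathcal H_{\rm past}$ of $\mathcal T_{\rm past}$ consists of those $g\in\mathcal H$ with $\langle gb\rangle=0$ for all $b\in\mathcal T_{\rm past}$. If $\alpha$ is even, $\Lambda_k$ vanishes on $\mathcal H_{\rm past}$.*

*(c) Subject to $\Lambda_l(g)=\delta_{kl}$ for $l\in I$, the minimum of $\mathcal E(g,g)$ over $\mathcal H$ is $(F^{-1})_{kk}$. If $\alpha$ is not even, the minimum over $\mathcal H_{\rm past}$ is $(G^{-1})_{kk}$.*

*(d) Let $\mathcal T$ be $\mathcal T_{\rm all}$, or $\mathcal T_{\rm past}$ with $\alpha$ not even, or $\mathcal T_{\rm two}$ under the condition of Theorem 1(c). Then $\Lambda_0,\ldots,\Lambda_{p-1}$ are linearly independent on $\mathcal T$. The minimum in (c) over the closure of $\mathcal T$ is approached by elements $b\in\mathcal T$ with $\Lambda_l(b)=\delta_{kl}$ for all $0\le l<p$.*

*Proof.* (a) Suppose that $\omega^Nh$ is a tempered, locally integrable function and $\langle hb\rangle=0$ on $\mathcal T_{\rm two}$. Taking $\psi$ supported away from zero shows that the Fourier transform of $\omega^Nh$ is supported at zero. Thus $\omega^Nh$ is a polynomial. The remaining choices of $\psi$ show that its coefficients of degree below $N$ vanish, so $h$ is a polynomial.

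No nonzero polynomial lies in $L^2(1/W)$, because $W$ is bounded at infinity. None lies in $L^2(W)$, because $A<A'$. Taking $h=\bar gW$ and $h=g$ proves the two assertions.

(b) Let $\mathcal L$ denote the Laplace transform, and let $H^2$ be the Hardy space of transforms of real functions in $L^2(0,\infty)$. Functions on the half-plane are identified with their values at $s=i\omega$. For $\Phi=\phi$ or $1/\phi$ we have $|\Phi(s)|^{\pm1}\le C(|s|+|s|^{-1})^N$, so $\Phi\mathcal T_{\rm past}\subset H^2$.

This subspace is dense. Indeed, any $h\in H^2$ is the limit as $\delta\downarrow0$ of

$$h_\delta=h\,\{s/(s+\delta)\}^{2N}(1+\delta s)^{-2N}.$$

Since $(1+s)^{2N}h_\delta/(s^N\Phi)\in H^2$, we can write $h_\delta=s^N\Phi\,\mathcal L\psi_\delta$. Here $\psi_\delta$ lies in the $L^2$ Sobolev space of order $2N$ on $\mathbb R$ and is supported in $[0,\infty)$. Translation, truncation and mollification approximate $\psi_\delta$ in that space by elements of $C_c^\infty(0,\infty)$. This suffices because $|s^N\Phi|\le C(1+|s|)^{2N}$.

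Taking $\Phi=\phi$ gives $\mathcal H_{\rm past}=H^2/\phi$. Taking $\Phi=1/\phi$ shows that $\langle(g\phi)(b/\phi)\rangle$ vanishes on $\mathcal T_{\rm past}$ if and only if $g\phi\in H^2$. This proves the first assertion.

For $b\in\mathcal T_{\rm past}$, rotate both halves of the imaginary axis onto the positive real axis in $\Lambda_l(b)=\langle b\bar d_l\rangle$. On these halves $|\omega|^{-\alpha}=s^{-\alpha}e^{\pm i\pi\alpha/2}$, so

$$\Lambda_l(b)=\frac{c_x\sin(\pi\alpha/2)}{\pi}\int_0^\infty(-s)^ls^{-\alpha}\,s^N\mathcal L\psi(s)\,ds. \tag{A.2}$$

This proves the second assertion.

(c) Each minimum is the $(k,k)$ entry of the inverse Gram matrix of the functionals $\Lambda_l$, $l\in I$. We have

$$\mathcal E(g,g)=\langle(\operatorname{Re}g)^2(W+X)+(\operatorname{Im}g)^2(W-X)\rangle,$$

and $d_l$ is real for even $l$ and imaginary for odd $l$. On $\mathcal H$ the Gram matrix is therefore $F$.

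On $\mathcal H_{\rm past}$ the term in $X$ vanishes by (b). Write $g\phi=\mathcal Lh$, so that $\mathcal E(g,g)=\int_0^\infty h^2$. Put $h_l(s)=(-s)^ls^{-\alpha}/\phi(s)$, which lies in $L^2(0,\infty)$ by (A.1). On that space $\mathcal L$ is bounded, symmetric and injective. By (A.2), $\Lambda_l$ is represented by $\pi^{-1}c_x\sin(\pi\alpha/2)\mathcal Lh_l$. These functions have Gram matrix $G$. In both cases the representers are linearly independent.

(d) No $\Lambda_l$ vanishes identically on $\mathcal T$. This is clear for $\mathcal T_{\rm all}$. For $\mathcal T_{\rm past}$ take $\psi\ge0$ in (A.2). For $\mathcal T_{\rm two}$ use the proof of (a), noting that $d_l$ is a polynomial only if $\alpha$ is even and $l\ge\alpha$.

Choose $b\in\mathcal T$ with all $\Lambda_l(b)\neq0$, and let $b_r(\omega)=b(\omega/r)$. Then $b_r\in\mathcal T$ and $\Lambda_l(b_r)=r^{l+1-\alpha}\Lambda_l(b)$, which proves independence. Also $\|b_r\|^2\asymp rW(r)$, so

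$$\frac{|\Lambda_l(b_r)|}{\|b_r\|}\asymp r^{(2l+1-A)/2}\quad(r\to0),\qquad \frac{|\Lambda_l(b_r)|}{\|b_r\|}\asymp r^{(2l+1-A')/2}\quad(r\to\infty).$$

In both limits $b_r/\|b_r\|$ tends to zero locally uniformly away from the origin, and hence weakly. Every nontrivial combination of the $\Lambda_l$ with $l\notin I$ stays away from zero on these vectors in one of the two limits. No such combination is therefore bounded.

It follows that $\{(b,(\Lambda_l(b))_{l\notin I}):b\in\mathcal T\}$ is dense in $\overline{\mathcal T}\times\mathbb R^{p-|I|}$, since a nonzero vector orthogonal to it would supply a bounded combination. We can thus approximate the minimizer in (c) by elements of $\mathcal T$ for which all $p$ constraints hold in the limit. Choose $b^{(l)}\in\mathcal T$ with $\Lambda_{l'}(b^{(l)})=\delta_{ll'}$. Adding vanishing multiples of these makes the constraints exact. ∎

*Discretization.* For centred jointly Gaussian variables,

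$$\operatorname{cov}(z_ju_j,z^0_{j'}u_{j'})=E(z_jz^0_{j'})E(u_ju_{j'})+E(z_ju_{j'})E(z^0_{j'}u_j). \tag{A.3}$$

When $z^0=z$, the sum over $j,j'$ of the second term is at most that of the first, by the Cauchy–Schwarz inequality for $\sum_jz_j\otimes u_j$ and its transpose. Moreover $\operatorname{cov}(u)\le C\Sigma$. In the other direction, we can condition on $x$ and the $e_{xj}$. Together these give

$$T^{-2}E(z^{\mathrm T}\Sigma z)\le\operatorname{var}Q(z)\le CT^{-2}E(z^{\mathrm T}\Sigma z). \tag{A.4}$$

Changing the $\beta_r$ uniformly by at most $\delta$ changes $Q(z)$ by a term of variance at most $C\delta^2T^{-2}E(z^{\mathrm T}z)\le C\delta^2\operatorname{var}Q(z)$. The constraints (4) do not involve the $\beta_r$, and $F$ and $G$ are continuous in $\theta_0$. We may therefore assume that the $\beta_r$ are constant on each of finitely many open intervals $J$ that partition $(0,1)$ up to endpoints.

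Put $\Omega=T/L$. Frequencies now range over the circle $[-\pi L,\pi L]$. Functions on it are extended by zero when compared with functions on $\mathbb R$. Let

$$f_{x,T}(\omega)=\Omega^\alpha\sum_{\nu\in\mathbb Z}f_x\{\Omega(\omega+2\pi\nu L)\},\qquad\mu_x=\max(1,T^{1-\alpha/a}),$$

and define $f_{\epsilon,T}$ and $\mu_\epsilon$ likewise with $\gamma$. Then

$$E(x_jx_{j'})=L^{-1}T^{1-\alpha/a}\langle e^{i(j-j')\omega/L}f_{x,T}\rangle .$$

By (C2), $f_{x,T}\asymp(\Omega^{-1}+|\omega|)^{-\alpha}$, and $f_{x,T}\to c_x|\omega|^{-\alpha}$ locally uniformly away from zero. The same holds for $f_{\epsilon,T}$ with $\gamma$ and $c_\epsilon$.

For a given interval $J$, put $B_T=\sum_r\beta_re^{-i(r-1)\omega/L}$ and

$$P_T=\frac{T^{1-\alpha/a}f_{x,T}+\sigma_x^2}{\mu_x},\qquad R_T=\frac{T^{1-\gamma/a}f_{\epsilon,T}+\sigma_y^2+\sigma_x^2|B_T|^2}{\mu_\epsilon},\qquad W_T=P_TR_T.$$

Changing $J$ changes $R_T$ by a bounded factor. We have $W_T\to W$ away from zero, and

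$$cW(\Omega^{-1}+|\omega|)\le W_T(\omega)\le C(1+|\omega|^{-\alpha-\gamma}).$$

Let $\kappa_T=L^{k+1}T^{\alpha/a-1}$, so that $r_T=\kappa_T^2\mu_x\mu_\epsilon/(LT)$. Write an array as $z_j=\kappa_T\sum_\nu c_{j\nu}x'_{j-\nu}$, and put $g_j(\omega)=\sum_\nu c_{j\nu}e^{-i\nu\omega/L}$. Then (4) reads

$$\langle\bar g_jd_{l,T}\rangle=w(t_j)\delta_{kl},\qquad d_{l,T}=\{L(1-e^{-i\omega/L})\}^lf_{x,T}. \tag{A.5}$$

For $b\in\mathcal T_{\rm all}$ define

$$b_T(\omega)=\{L(1-e^{-i\omega/L})\}^NL^{-1}\sum_\nu\psi(\nu/L)e^{-i\nu\omega/L}.$$

Its coefficients are multiples of $N$th differences of $\psi(\nu/L)$, and vanish unless $|\nu|\le CL$. For large $T$ they also vanish for $|\nu|\le cL$ if $b\in\mathcal T_{\rm two}$, and for $\nu\le cL$ if $b\in\mathcal T_{\rm past}$.

Poisson summation gives $b_T\to b$ and $|b_T|\le C_M|\omega|^N(1+|\omega|)^{-M}$ for every $M$. By dominated convergence, $\langle\bar b_Td_{l,T}\rangle\to\Lambda_l(b)$ for all $l<p$. Using (A.1) as well, we have in $L^2(\mathbb R)$

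$$b_TW_T^{\pm1/2}\to bW^{\pm1/2},\qquad d_{l,T}W_T^{-1/2}\to d_lW^{-1/2}\quad(l\in I). \tag{A.6}$$

For real $\eta\in C_c^\infty(0,1)$, let $z[\eta,b]$ be the array with $g_j=\eta(t_j)b_T$. For large $T$ it uses only observed visits, since $L=o(T)$. For an arbitrary array put $g_\eta=T^{-1}\sum_j\eta(t_j)g_j$.

**Lemma A2.** *(a) $\limsup r_T^{-1}\operatorname{var}Q(z[\eta,b])\le C_b\int\eta^2$, with $C_b$ independent of $\eta$.*

*(b) Suppose that $\operatorname{var}Q(z)=O(r_T)$ and $\eta\in C_c^\infty(J)$. Then $\langle|g_\eta|^2W_T\rangle=O(1)$ and*

$$r_T^{-1}\operatorname{cov}\{Q(z),Q(z[\eta,b])\}=\langle\bar g_\eta b_TW_T+Xg_\eta b_T\rangle+o(1).$$

*Proof.* Define

$$\tilde g(\omega,\omega')=\frac{\sum_jg_j(\omega)e^{ij(\omega-\omega')/L}}{(2\pi LT)^{1/2}},\qquad\tilde\eta(\omega)=\frac{\sum_j\eta(t_j)e^{ij\omega/L}}{(2\pi LT)^{1/2}}.$$

Parseval's identity gives $g_\eta(\omega)=\int\tilde g(\omega,\omega')\overline{\tilde\eta(\omega-\omega')}\,d\omega'$ and $\int|\tilde\eta|^2\to\int\eta^2$. In spectral form, (A.4) becomes

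$$r_T^{-1}\operatorname{var}Q(z)\asymp\iint|\tilde g(\omega,\omega')|^2P_T(\omega)R_T(\omega')\,d\omega\,d\omega'. \tag{A.7}$$

Let $\Delta=R_T(\omega')/R_T(\omega)$. With distances measured on the circle, $\Delta^{\pm1}\le C(1+\Omega|\omega-\omega'|)^\gamma$. Poisson summation gives $|\tilde\eta(\omega)|^2\le C_M\Omega(1+\Omega|\omega|)^{-M}$ for every $M$. Substituting $\omega'=\omega-\xi/\Omega$ and using dominated convergence, we find that

$$\varepsilon_T(\omega)=\int|\tilde\eta(\omega-\omega')|^2(\Delta+\Delta^{-1}-2)\,d\omega'$$

is uniformly bounded and tends to zero for each $\omega\ne0$. Hence $\langle|b_T|^2W_T\varepsilon_T\rangle\to0$.

Since $\Delta^{\pm1}\le2+(\Delta+\Delta^{-1}-2)$, part (a) follows from (A.7). The same bound and the Cauchy–Schwarz inequality give

$$|g_\eta(\omega)|^2R_T(\omega)\le C\int|\tilde g(\omega,\omega')|^2R_T(\omega')\,d\omega',$$

which with (A.7) proves the first claim in (b).

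Now sum (A.3) with $z^0=z[\eta,b]$. For large $T$, only the values of the $\beta_r$ on $J$ enter nonzero terms. The first term of (A.3) contributes to the normalized covariance

$$\frac1{2\pi}\iint\overline{\tilde g(\omega,\omega')}\,\tilde\eta(\omega-\omega')\,b_T(\omega)P_T(\omega)R_T(\omega')\,d\omega\,d\omega'.$$

Replacing $R_T(\omega')$ by $R_T(\omega)$ gives $\langle\bar g_\eta b_TW_T\rangle$. By (A.7) and the Cauchy–Schwarz inequality, the error is $O(\langle|b_T|^2W_T\varepsilon_T\rangle^{1/2})=o(1)$.

The second term contributes

$$\frac{\sigma_x^4}{2\pi\mu_x\mu_\epsilon}\iint\tilde g(\omega,\omega')\,\overline{\tilde\eta(\omega-\omega')}\,b_T(\omega')\,\overline{B_T(\omega)B_T(\omega')}\,d\omega\,d\omega'.$$

By (A.7), $\iint|\tilde g|^2=O(\mu_x\mu_\epsilon)$. In the lower band $\mu_x\mu_\epsilon\to\infty$, so this contribution tends to zero, in agreement with $X=0$.

Otherwise $\mu_x\mu_\epsilon=1$, and we may replace $b_T(\omega')\overline{B_T(\omega)B_T(\omega')}$ by $\theta_0^2b_T(\omega)$. Indeed, the difference tends to zero in $L^2$ with weight $|\tilde\eta(\omega-\omega')|^2$. This holds because $b_T\to b$ in $L^2$, $B_T\to\theta_0$ boundedly and locally uniformly, and $|\tilde\eta|^2$ has bounded mass concentrating at zero. The result is $\langle Xg_\eta b_T\rangle+o(1)$. ∎

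*Proof of Theorem 1.* Let $\mathcal E_J$ be the form $\mathcal E$ on $J$. Let $C_J$ be the value on $J$ of $(G^{-1})_{kk}$ for past arrays, and of $(F^{-1})_{kk}$ otherwise.

*Lower bounds.* Take arrays satisfying (4), along a subsequence on which $\operatorname{var}Q(z)/r_T$ converges to a finite limit. Choose nonzero $\eta_J\in C_c^\infty(J)$. By Lemma A2(b), along a further subsequence $g_{\eta_J}W_T^{1/2}$ converges weakly to $g_JW^{1/2}$, with $g_J\in\mathcal H$. By (A.5) and (A.6),

$$\Lambda_l(g_J)=\delta_{kl}\int\eta_Jw\qquad(l\in I). \tag{A.8}$$

For past arrays and $b\in\mathcal T_{\rm past}$, both $g_{\eta_J}$ and $b_T$ involve only positive lags, so $\langle g_{\eta_J}b_T\rangle=0$. Hence $g_J\in\mathcal H_{\rm past}$ by (A.6) and Lemma A1(b). For even $\alpha$ this contradicts (A.8) once some $\int\eta_Jw\ne0$. This proves the second statement of (b).

Under the hypothesis of (d), $\langle g_{\eta_J}b_T\rangle=0$ for each $b\in\mathcal T_{\rm two}$ and large $T$. Then $g_J=0$ by Lemma A1(a), again contradicting (A.8). This proves (d).

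In the remaining cases put $Q^0=\sum_JQ(z[\eta_J,b_J])$, with $b_J\in\mathcal T_{\rm all}$. Apply Lemma A2 to the inequality

$$\operatorname{var}Q(z)\ge2\operatorname{cov}\{Q(z),Q^0\}-\operatorname{var}Q^0.$$

The $\eta_J$ have disjoint supports, so

$$\lim\frac{\operatorname{var}Q(z)}{r_T}\ge\sum_J\Big\{2\mathcal E_J(g_J,b_J)-\mathcal E_J(b_J,b_J)\int\eta_J^2\Big\}.$$

Maximize over the $b_J$, which range over a dense set. By (A.8) and Lemma A1(c), the limit is at least

$$\sum_J\frac{\mathcal E_J(g_J,g_J)}{\int\eta_J^2}\ge\sum_JC_J\frac{(\int\eta_Jw)^2}{\int\eta_J^2}.$$

The supremum over the $\eta_J$ is $\sum_JC_J\int_Jw^2$, as required.

*Upper bounds.* Fix $\delta>0$. By Lemma A1(d), choose $b_J$ in the appropriate test space with $\Lambda_l(b_J)=\delta_{kl}$ for all $l<p$ and $\mathcal E_J(b_J,b_J)\le C_J+\delta$. Let $b_0$ be any one of them.

Write $w=\eta_0+\sum_J\eta_J$, where $\eta_J$ is $w$ times a smooth cutoff with values in $[0,1]$ and compact support in $J$. The cutoffs can be chosen to make $\int\eta_0^2$ arbitrarily small. Consider

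$$z=z[\eta_0,b_0]+\sum_Jz[\eta_J,b_J].$$

With the dual functions $b^{(l)}$ from the proof of Lemma A1(d), the matrix $\langle\overline{b_T^{(l)}}d_{l',T}\rangle$ tends to the identity. Adding $o(1)$ multiples of the arrays $z[\eta_0,b^{(l)}]$ and $z[\eta_J,b^{(l)}]$ therefore makes (A.5) exact. For large $T$ the resulting array uses only permitted visits. By Lemma A2,

$$\limsup\frac{\operatorname{var}Q(z)}{r_T}\le\Big[\Big\{\sum_J(C_J+\delta)\int_Jw^2\Big\}^{1/2}+\Big(C_{b_0}\int\eta_0^2\Big)^{1/2}\Big]^2.$$

Letting $\int\eta_0^2$ and then $\delta$ tend to zero matches the lower bounds.

Finally, consider the past and two-sided constructions. Where $w(t_j)\ne0$, form $Z_j$ from $z_j/w(t_j)$ and the filters $b_T^{(l)}$, $l\neq k$, corrected in the same way. Then $\operatorname{cov}(Z_j,D'_j)$ is diagonal and nonsingular. By Proposition 1(a), (3) has asymptotic variance $\operatorname{var}Q(z)$. ∎

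*A bilinear identity.* The function $m$ is even, analytic and zero-free on $|\operatorname{Re}\zeta|<a/4+1/2$, and $m(a/4)=1$. It satisfies

$$\frac{m(\zeta+1/2)}{m(\zeta-1/2)}=\tan\Big(\frac\pi4+\frac{\pi\zeta}a\Big),\qquad m(\zeta+a/4)\,m(\zeta-a/4)=\frac1{\cos\pi\zeta}. \tag{A.9}$$

Indeed, both identities hold at $\zeta=0$. Their logarithmic derivatives agree by the classical integrals

$$\int_0^\infty\frac{\cosh\zeta s}{\cosh(as/4)}\,ds=\frac{2\pi}{a\cos(2\pi\zeta/a)},\qquad\int_0^\infty\frac{\sinh\zeta s}{\sinh(s/2)}\,ds=\pi\tan\pi\zeta .$$

Let $\phi_a$ be the spectral factor of $1+|\omega|^{-a}$, and put $\chi(\xi)=e^{-a\xi/4}/\phi_a(e^\xi)$.

**Lemma A3.** *For real $\zeta,\zeta'\in(-a/4,a/4)$,*

$$K(\zeta,\zeta'):=\frac1{\pi^2}\iint_{\mathbb R^2}\frac{e^{\zeta\xi+\zeta'\xi'}\chi(\xi)\chi(\xi')}{2\cosh\{(\xi-\xi')/2\}}\,d\xi\,d\xi'=\frac{m(\zeta)m(\zeta')}{a\cos\{\pi(\zeta+\zeta')/a\}}.$$

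*Proof.* Substituting $\omega=e^{\xi+s}$ in the definition of $\phi_a(e^\xi)$ gives

$$\log\chi(\xi)=-\frac1{2\pi}\int_{\mathbb R}\frac{\log[2\cosh\{a(\xi+s)/2\}]}{\cosh s}\,ds .$$

Thus $\chi$ is analytic for $|\operatorname{Im}\xi|<\pi/a$. It is continuous on the closed strip, since the boundary singularity of the integrand is logarithmic. There $|\chi(\xi)|\asymp e^{-a|\operatorname{Re}\xi|/4}$, and $e^{a\xi/4}\chi(\xi)\to1$ as $\xi\to+\infty$ along the real line.

On the upper boundary the hyperbolic cosine in the numerator has argument $(\pi/2)\operatorname{sgn}(\xi+s)$, for real $\xi$. Hence $\arg\chi(\xi+i\pi/a)=-\arctan\tanh(\xi/2)$. Equivalently,

$$\chi(\xi+i\pi/a)=\chi_0(\xi)\{\cosh(\xi/2)-i\sinh(\xi/2)\},\qquad 0<\chi_0(\xi)\le Ce^{-(a/4+1/2)|\xi|}.$$

Put $S(\zeta)=\int e^{\zeta\xi}\chi_0(\xi)\,d\xi$.

In $K$, shift both variables by $i\pi/a$, keeping their difference fixed. The two factors in braces have product $\cosh\{(\xi-\xi')/2\}-i\sinh\{(\xi+\xi')/2\}$, whose real part cancels the denominator. Multiplying by $e^{-i\pi(\zeta+\zeta')/a}$ and taking real parts gives

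$$\cos\{\pi(\zeta+\zeta')/a\}\,K(\zeta,\zeta')=S(\zeta)S(\zeta')/(2\pi^2). \tag{A.10}$$

The same shift in the real integral $\int e^{\zeta\xi}\chi(\xi)\,d\xi$ shows that

$$e^{i\pi\zeta/a}\{(1-i)S(\zeta+1/2)+(1+i)S(\zeta-1/2)\}$$

is real. So $S$ satisfies the first equation in (A.9), and $S/m$ extends to an entire function of period one.

On $|\operatorname{Re}\zeta|\le1/2$ the function $S$ is bounded. On the same strip, $\cosh(s\operatorname{Re}\zeta)/\{2s\sinh(s/2)\cosh(as/4)\}$ is at most $s^{-2}$ plus a fixed integrable function. Since $\int_0^\infty(1-\cos\xi s)s^{-2}\,ds=\pi|\xi|/2$, it follows that $|1/m(\zeta)|\le Ce^{\pi|\operatorname{Im}\zeta|/2}$. As $\pi/2<2\pi$, all nonconstant Fourier coefficients of $S/m$ vanish. Thus $S/m$ is constant.

To find the constant, let $\zeta=a/4-\delta$ and $\delta\downarrow0$. For each $s$,

$$2\delta\int e^{\zeta(2\xi-s)}\chi(\xi)\chi(\xi-s)\,d\xi\to1,$$

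boundedly in $s$ by the Cauchy–Schwarz inequality. Hence $2\delta K(\zeta,\zeta)\to1/\pi$, and the left side of (A.10) at $\zeta'=\zeta$ tends to $1/a$. Since $m(a/4)=1$, the lemma follows. ∎

*Proof of Theorem 2.* All claims are immediate for even $\alpha$, so assume that $\alpha$ is not even. If $\alpha\ne\gamma$, then for some $C_0,\omega_0>0$,

$$W=C_0|\omega|^{A'-2\alpha}(1+|\omega/\omega_0|^{-a}),\qquad X=\rho C_0.$$

These constants and $c_x$ enter $F_{ll'}$ and $G_{ll'}$ through the same factor $c_x^2C_0^{-1}\omega_0^{l+l'+1-A'}$. It cancels from $\operatorname{eff}_k$, so we set all three equal to one.

Now $s^{l-\alpha}/\phi(s)=s^{\zeta_l-1/2}\chi(\log s)$. Put $\Gamma_{ll'}=1/\cos\{\pi(\zeta_l+\zeta_{l'})/a\}$. Lemma A3 gives

$$G_{ll'}=(-1)^{l+l'}a^{-1}\sin^2(\pi\alpha/2)\,m(\zeta_l)m(\zeta_{l'})\,\Gamma_{ll'}.$$

For $l-l'$ even, Euler's beta integral gives

$$F_{ll'}=(-1)^{(l-l')/2}a^{-1}\{1+(-1)^l\rho\}^{-(l+l'+1-A)/a}\,\Gamma_{ll'}.$$

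With $\vartheta_l=\pi\zeta_l/a+\pi/4$ we have $\Gamma_{ll'}=\{\cos\vartheta_l\cos\vartheta_{l'}(\tan\vartheta_l+\tan\vartheta_{l'})\}^{-1}$. So $\Gamma$ is a rescaled Cauchy matrix. For any $I'\subset I$ containing $k$, Cauchy's determinant formula applied to the principal submatrix $\Gamma_{I'}$ gives

$$(\Gamma_{I'}^{-1})_{kk}=\sin(2\vartheta_k)\prod_{l\in I'\setminus\{k\}}\frac{\sin^2(\vartheta_k+\vartheta_l)}{\sin^2(\vartheta_k-\vartheta_l)}.$$

Use $I'=I$ for $G$, and the indices with the parity of $k$ for $F$. Since $\vartheta_k+\vartheta_l=\pi(k+l+1-A)/a$ and $\vartheta_k-\vartheta_l=\pi(k-l)/a$, the ratio is (6).

For the inequalities, return to general $W$ and let $F^0$ be $F$ with $X=0$. For a real vector $\lambda$, put $H(s)=c_x\sum_{l\in I}\lambda_l(-s)^ls^{-\alpha}/\phi(s)$. By (A.1), $H\in H^2$, with squared norm $\lambda^{\mathrm T}F^0\lambda$. Hilbert's inequality says that $\mathcal L$ has norm $\pi^{1/2}$ on $L^2(0,\infty)$. Applying it twice gives

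$$\lambda^{\mathrm T}G\lambda\le\pi^{-1}\sin^2(\pi\alpha/2)\int_0^\infty H^2\le\sin^2(\pi\alpha/2)\,\lambda^{\mathrm T}F^0\lambda .$$

Finally, $F\ge F^0$ on the odd block and $F\ge F^0/(1+\rho)$ on the even block. Inverting these matrix inequalities completes the proof. ∎

*Proof of Corollary 1.* The first equation in (A.9) extends $m$ to an even meromorphic function satisfying both equations. Use the first at $\zeta=a/4-\delta$ and the second at $\zeta=1/2-\delta$, and let $\delta\to0$. This gives $m(a/4-1/2)^2=1/a$.

If $a$ is not even, the second equation at $\zeta=(1-a)/2$ now gives $m(1/2-3a/4)^2=a/\sin^2(\pi a/2)$. Applying the first at $\zeta=j-3a/4$ for $j=1,\ldots,\nu$ yields

$$\sin^2(\pi a/2)\,m(\nu+1/2-3a/4)^2=a\prod_{j=1}^\nu\cot^2(j\pi/a)\qquad(a<2\nu+1<2a). \tag{A.11}$$

For even $a$ both sides vanish, since then $\nu\ge a/2$. Part (b) lies in the upper band with $a=A=\alpha$, and follows from (A.11) with $\nu=k$.

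In part (a), the case $\alpha=2$ follows from Theorem 1(b). Otherwise $k=0$ lies in the lower band, with $A=\alpha-2$.

For $2<\alpha<3$ we have $a=\alpha$ and $\zeta_0=3/2-3\alpha/4$, so (A.11) applies with $\nu=1$.

For $1<\alpha<2$ we have $a=2$ and $\zeta_0=1-\alpha/2$. Multiplying the two equations in (A.9) gives $m(\zeta)^2=1/\{2\cos^2(\pi\zeta/2)\}$. Hence

$$\operatorname{eff}_0=\frac{\sin^2(\pi\alpha/2)}{2\sin^2(\pi\alpha/4)}=1+\cos(\pi\alpha/2).\qquad∎$$
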